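# Two-sided dominance and confidence for solutions of empirical stochastic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

If random programs epi-converge in distribution, their solution sets are asymptotically dominated by the solution set of the limit. This statement is one-sided, presupposes a limit and carries no error bound. For empirical programs with a compact feasible set and a mean-square continuous integrand we prove dominance in both directions, with an accompanying Gaussian program in place of the limit. No uniqueness, growth, convexity or tightness is assumed. Distances are measured by the standard deviation of cost differences. For bounded integrands of VC type, the error near any point at a small scale $\rho$ is $O((\log^4n/(n\rho^2))^{1/6})$, and the resulting range of scales is optimal up to the logarithm. If the standardized cost differences form a Donsker class, the error tends to zero uniformly over all scales. Confidence regions for the solution set follow.

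## 1 Introduction.

We study the program

$$(\mathcal P)\qquad Z(x)=f(x)+F(x)=\min!,\quad x\in S,\qquad F(x)=\int H(x,\omega)\,d\mu(\omega),$$

together with its empirical version, built from independent observations $\xi_i$ with law $\mu$:

$$(\mathcal P_n)\qquad Z_n(x)=f(x)+\frac1n\sum_{i=1}^nH(x,\xi_i)=\min!,\quad x\in S .$$

Throughout, $S\subseteq\mathbb R^m$ is nonempty and compact, $f:S\to\mathbb R$ is lower semicontinuous (l.s.c.), and

(i) $H:S\times\Omega\to\mathbb R$ is jointly measurable;

(ii) $H(\cdot,\omega)$ is l.s.c. for every $\omega$;

(iii) $x\mapsto H(x,\cdot)$ is continuous from $S$ into $L^2(\mu)$.

Let $\mathcal C^m$ be the compact metrizable space of closed subsets of $\mathbb R^m$ with the Painlevé–Kuratowski topology, and let $\mathcal M_K$ be the family of closed sets that miss $K$. Pflug (1991, Theorem 1.3) proved that if l.s.c. processes epi-converge in distribution, then the laws $P_n$ of their argmins and the law $P$ of the argmin of the limit satisfy

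$$P(\mathcal M_{K_1}\cup\dots\cup\mathcal M_{K_k})\le\liminf_nP_n(\mathcal M_{K_1}\cup\dots\cup\mathcal M_{K_k})\tag{1}$$

for all compact $K_1,\dots,K_k$. For $(\mathcal P_n)$ this is typically used after a substitution $x=a_n+r_nu$.

Vogel (2006) and Ferger (2026) developed this one-sided theory further. Ferger covers $\varepsilon$-optimal solutions and obtains two-sided convergence under uniqueness and boundedness assumptions. Such boundedness is usually derived from a growth condition on $Z$, as in Kim and Pollard (1990).

**Main problem.** Find a random set that both dominates and is dominated by the rescaled solution set of $(\mathcal P_n)$, when nothing is known about the minimizers or the growth of $Z$. Bound the error for finite $n$.

The epi-limit cannot serve this purpose, even if it exists and has a unique minimizer (Example 1.6). We use a different program. Put $h_x=H(x,\cdot)-F(x)$ and

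$$d(x,y)=\|h_x-h_y\|_{L^2(\mu)} .$$

Diameters refer to this pseudometric unless stated otherwise. Let $G$ be the centered Gaussian process with covariance $\int h_xh_y\,d\mu$. Under either condition of Definition 1.2 it has a continuous version. The *accompanying program* is

$$(\mathcal G_n)\qquad Y_n(x)=Z(x)+n^{-1/2}G(x)=\min!,\quad x\in S .$$

For a tolerance $\varepsilon\ge0$ we compare

$$A_n=\{x\in S:Z_n(x)\le\min Z_n+\varepsilon\}\qquad\text{with}\qquad B_n=\operatorname{argmin}Y_n .$$

**1.1 Definition.** For $a\in S$ and $\rho>0$ let $S(a,\rho)=\{x\in S:d(x,a)\le\rho\}$. For nonempty compact $A,B\subseteq S$ put

$$\ell(A,B)=\begin{cases}\min\{1,\operatorname{diam}(A\cup B)/\rho\}&\text{if }A\cup B\text{ meets }S(a,\rho),\\0&\text{otherwise.}\end{cases}$$

The *discrepancy* $\Gamma_n(a,\rho)$ is the infimum of $\mathbb E\,\ell(A_n,B_n)$ over all couplings of $A_n$ and $B_n$.

**1.2 Definition.** The integrand satisfies condition

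**(V)** if $|H|\le c$ and there is $v\ge1$ such that, for every probability $Q$ on $\Omega$ and every $u\in(0,1]$, the class $\{H(x,\cdot):x\in S\}$ is covered by at most $(e/u)^v$ balls of radius $uc$ in $L^2(Q)$;

**(D)** if $h_x=h_y$ whenever $d(x,y)=0$, and the functions $e_{xy}=(h_x-h_y)/d(x,y)$, with $0/0=0$, form a $\mu$-Donsker class.

Condition (V) holds for bounded VC-subgraph classes, in particular for every bounded semialgebraic $H$. Condition (D) holds if $H$ is semialgebraic and Lipschitz in $x$ with a square-integrable constant, and $d(x,y)\ge c_1\|x-y\|$ for some $c_1>0$. Indeed, the $e_{xy}$ then form a VC-subgraph class with a square-integrable envelope (see van der Vaart and Wellner (1996), Chapters 2.5 and 2.6). Miyazaki (2026) uses a condition like (D) for inference on Fréchet means.

Below, $C$ denotes absolute constants that may change from line to line. Our main theorem reads as follows.

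**1.3 Theorem.**

(a) Assume (V). Let $a\in S$, $\rho>0$ and $L=v\log(3n+c/\rho)$. Let $b\ge1$ satisfy

$$|h_x(\omega)-h_y(\omega)|\le b\max\{\rho,d(x,y)\}\qquad\text{for all }x,y,\omega.\tag{2}$$

Then

$$\Gamma_n(a,\rho)\le C\Big(\frac{b^2L^4}{n}\Big)^{1/6}+C\Big(\frac{\varepsilon\sqrt{nL}}{\rho}\Big)^{1/2}.$$

In particular, for $\varepsilon=0$ and $\rho\le4c$,

$$\Gamma_n(a,\rho)\le C\Big(\frac{c^2v^4\log^4(3n)}{n\rho^2}\Big)^{1/6}.\tag{3}$$

(b) Assume (D). There are numbers $\gamma_n\to0$ and $C_0$, independent of $f,a,\rho,\varepsilon$, such that

$$\Gamma_n(a,\rho)\le\gamma_n+C_0\,(\varepsilon\sqrt n/\rho)^{1/2}.$$

The bounds do not involve $f$, so the shape of the objective $Z$ plays no role. The next theorem translates them into the two-sided form of (1). Given $\rho$, write $K^\eta=\{x\in S:d(x,K)\le\eta\rho\}$.

**1.4 Theorem.** Assume (V) or (D).

(a) For compact $K_1,\dots,K_k\subseteq S(a,\rho)$ and $0<\eta<1$,

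$$\mathbb P\big(B_n\in\mathcal M_{K_1^\eta}\cup\dots\cup\mathcal M_{K_k^\eta}\big)\le\mathbb P\big(A_n\in\mathcal M_{K_1}\cup\dots\cup\mathcal M_{K_k}\big)+\Gamma_n(a,\rho)/\eta .$$

The same inequality holds with $A_n$ and $B_n$ interchanged.

(b) Let $\varepsilon=0$ and suppose that

$$c_1\|x-y\|^\theta\le d(x,y)\le c_2\|x-y\|^\theta\quad\text{on }S$$

with $c_1,c_2,\theta>0$. Let $a_n\in S$ and $r_n>0$. If (D) fails, suppose also that $nr_n^{2\theta}/\log^4n\to\infty$. Then the laws $P_n$ of $(A_n-a_n)/r_n$ and $Q_n$ of $(B_n-a_n)/r_n$ satisfy

$$\int\Phi\,dP_n-\int\Phi\,dQ_n\to0\qquad\text{for every continuous }\Phi:\mathcal C^m\to\mathbb R .$$

Thus the two sequences have the same cluster points, and one converges if and only if the other does. The function $f$ may depend on $n$.

Pflug's confidence theorem (1991, Theorem 1.4) spends half of the error probability on a tightness assumption. The following version needs no such assumption, holds for finite $n$ and has a converse.

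**1.5 Theorem.** Assume (V) or (D). Let $D\subseteq S(a,\rho)$ be compact and $0<\eta<1$. If $\mathbb P(B_n\cap D\ne\emptyset)\ge1-\alpha$, then

$$\mathbb P(A_n\subseteq D^\eta)\ge1-\alpha-\Gamma_n(a,\rho)/\eta .$$

The same implication holds with $A_n$ and $B_n$ interchanged.

The three theorems are proved in section 3. In both examples below $\varepsilon=0$.

**1.6 Example (strict dominance).** Take $S=[-1,2]$, $f(x)=\min\{x^2,(x-1)^2\}$ and $H(x,\omega)=-\omega x$, where $\omega$ has mean 0 and variance 1. The processes $nZ_n(u/\sqrt n)$ epi-converge in distribution to $u^2-\nu u$, with $\nu$ standard normal. This limit always has the single minimizer $\nu/2$.

In $(\mathcal G_n)$, however, the well at $x=1$ wins whenever $\nu>0$. Since (D) holds, Theorem 1.4 gives the true limit of $\sqrt nA_n$: it is $\{\nu/2\}$ if $\nu<0$ and $\emptyset$ if $\nu>0$.

**1.7 Example (the range of scales).** Let $S=[0,\frac12]$, $f=0$ and $\omega=(u,y)$, with $u$ uniform on $[0,1]$ and $y=\pm1$. Put $H(x,\omega)=1_{\{u<x\}}$ if $y=1$, and $H(x,\omega)=-1_{\{u\le x\}}$ if $y=-1$. Then (V) holds and $\frac12|x-x'|\le d(x,x')^2\le|x-x'|$. Hence Theorem 1.4(b) applies whenever $nr_n/\log^4n\to\infty$, for *every* conditional law of $y$ given $u$.

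The conclusion can fail for $r_n=1/n$. If $y=\operatorname{sign}(u-\frac14)$, then with probability tending to one $A_n$ is the interval between the two observations adjacent to $\frac14$. So $n(A_n-\frac14)$ converges in law to $[-E_1,E_2]$ with independent standard exponential $E_1,E_2$. But $B_n$ is a.s. a singleton (Theorem 2.3), and the sets with at most one point form a closed subset of $\mathcal C^1$. The range of scales is therefore optimal up to the logarithmic factor.

The comparison of an estimator with the minimizer of a Gaussian process having the same mean and covariance appears in Imaizumi and Otsu (2020), under a positivity condition on the covariance. Belloni, Fang and Shen (2024) treat discrete index sets under conditions on pairwise correlations. Caponnetto and Rakhlin (2006) showed that the almost-minimizers over a Donsker class have vanishing diameter. What is new here, to our knowledge, is a bound for the whole solution set at every location and at shrinking scales, uniform in the objective, with no lower bound on the covariance.

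Our theorems strengthen (1) for empirical programs satisfying (V) or (D). They do not replace it for arbitrary epi-convergent processes. We do not claim that the exponents $1/6$ and $4$ are optimal.

## 2 Comparison of programs by their optimal values.

In this section $G$ is any centered Gaussian process on $S$ with continuous paths, and $d(x,y)=\|G(x)-G(y)\|_2$. Further, $X$ is any real-valued random l.s.c. function on $S$; it need not be a sum of independent terms. Probability spaces are complete. Hence infima and $\varepsilon$-argmins are measurable, and the latter have measurable selections (Rockafellar and Wets (1998), Chapter 14).

Fix $a\in S$ and $\rho>0$. We first replace distant competitors by mixed decisions close to $a$. For $t=(x,y,\lambda)\in S\times S\times[0,1]$ and a real function $u$ on $S$ put

$$\bar u(t)=(1-\lambda)u(x)+\lambda u(y)-u(a).$$

Write $|t|=\|\bar G(t)\|_2$ and $d(s,t)=\|\bar G(s)-\bar G(t)\|_2$, and define

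$$T=\{t=(x,y,\lambda):\ d(x,a)\le2\rho,\ |t|\le3\rho\}.$$

The set $T$ is compact, and $\bar u$ is l.s.c. on $T$ if $u$ is l.s.c. on $S$. Moreover

$$\bar u(t)=[u(x)-u(a)]+\lambda[u(y)-u(x)],\qquad\text{and}\qquad\lambda\,d(x,y)\le5\rho\ \text{ on }T.\tag{4}$$

The first lemma adapts the convexity argument of Hjort and Pollard (1993) to programs that are not convex.

**2.1 Lemma.** Let $u,w$ be real l.s.c. functions on $S$. Let $A,\bar A$ be the $\varepsilon$-argmins of $u$ on $S$ and of $\bar u$ on $T$. Let $B,\bar B$ be the argmins of $w$ on $S$ and of $\bar w$ on $T$. Then

$$\ell(A,B)\le\operatorname{diam}(\bar A\cup\bar B)/\rho .$$

**Proof.** We may assume that $\operatorname{diam}(\bar A\cup\bar B)<\rho$ and that $A\cup B$ contains a point $x_0\in S(a,\rho)$. We have $\min_T\bar u\ge\min_Su-u(a)$, and likewise for $w$. Thus $(x_0,x_0,0)\in\bar A\cup\bar B$, and consequently

$$|t|<2\rho\qquad\text{for all }t\in\bar A\cup\bar B.\tag{5}$$

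Let $(x,y,\lambda)$ minimize $\bar u$ on $T$. We claim that there is also a minimizer $(z,z,0)$ with $d(z,a)\le2\rho$. If $\lambda=0$, take $z=x$. If $\lambda=1$, take $z=y$ and use (5). If $0<\lambda<1$, then by (5) we can move $\lambda$ in both directions within $T$. Hence $u(x)=u(y)$, and we take $z=x$.

For every $y'\in S$, the point $(z,y',\lambda')$ lies in $T$ for small $\lambda'>0$. Therefore $u(y')\ge u(z)$, so $z$ minimizes $u$ on all of $S$.

Now let $y'\in A$. Every point $(z,y',\lambda')$ that lies in $T$ belongs to $\bar A$. By (5), the continuous function $\lambda'\mapsto|(z,y',\lambda')|$ starts below $2\rho$ and takes no value in $[2\rho,3\rho]$. Hence $(z,y',1)\in\bar A$.

The same argument applies to $w$. Thus each $y'\in A\cup B$ corresponds to some $t\in\bar A\cup\bar B$ with $\bar G(t)=G(y')-G(a)$. This gives $\operatorname{diam}(A\cup B)\le\operatorname{diam}(\bar A\cup\bar B)$. □

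For a real l.s.c. function $g$ on $T$ put

$$V_X(g)=\mathbb E\min_T(g+\bar X),\qquad V_G(g)=\mathbb E\min_T(g+\bar G),$$

and define

$$M=\mathbb E\max_T\bar G,\qquad\Delta=\sup_g|V_X(g)-V_G(g)| .$$

We set $\Delta=\infty$ if $\min_T\bar X$ is not integrable.

**2.2 Lemma.** Let $G'$ be a continuous centered Gaussian process on $T$ with $\|G'(s)-G'(t)\|_2\le d(s,t)$. Then for every real l.s.c. $g$ and every $\sigma>0$,

$$\mathbb E\,V_G(g+\sigma G')\ge V_G(g)-\sigma^2M/2 .$$

**Proof.** We use the Sudakov–Fernique inequality with means (Vitale (2000)): of two Gaussian vectors with the same mean vector, the one whose increments all have the larger variances has the larger expected maximum. It extends to $T$ by exhausting a countable set over which the graph of $g$ is dense in the whole graph.

Take $G'$ independent of $G$. The increments of $\bar G+\sigma G'$ have variances at most those of $\sqrt{1+\sigma^2}\,\bar G$. Hence

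$$\mathbb E\min(g+\bar G+\sigma G')\ge\mathbb E\min(g+\sqrt{1+\sigma^2}\,\bar G)\ge V_G(g)-(\sqrt{1+\sigma^2}-1)M .$$

Finally, $\sqrt{1+\sigma^2}-1\le\sigma^2/2$. □

The next proof reads the law of a minimizer from derivatives of the expected optimal value, a known device (see Pimentel (2014)). Lemma 2.2 supplies a curvature bound for all Lipschitz perturbations, whatever the objective.

**2.3 Theorem.** Let $u$ be a real l.s.c. function on $S$. Let $A$ be the $\varepsilon$-argmin of $u+X$, and let $B=\operatorname{argmin}(u+G)$. Then $\operatorname{diam}B=0$ a.s., and there is a coupling with

$$\mathbb E\,\ell(A,B)\le\frac9\rho\sqrt{M(\Delta+\varepsilon)} .$$

The first assertion is known (Kim and Pollard (1990), Lemma 2.6). We obtain it in passing.

**Proof.** Assume $\Delta<\infty$ and put $g=\bar u$. Let $\bar A$ be the $\varepsilon$-argmin of $g+\bar X$, and $\bar B$ the argmin of $g+\bar G$, both on $T$.

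*Diameters.* Let $G'$ be a copy of $\bar G$ independent of $X$. Pathwise,

$$\min(g+\bar X+\sigma G')\le\min(g+\bar X)+\varepsilon+\sigma\min_{\bar A}G' .$$

Since $\mathbb E\min\{G'(s),G'(t)\}=-d(s,t)/\sqrt{2\pi}$, Lemma 2.2 gives

$$V_G(g)-\frac{\sigma^2M}2-\Delta\le\mathbb E\,V_X(g+\sigma G')\le V_G(g)+\Delta+\varepsilon-\frac{\sigma\,\mathbb E\operatorname{diam}\bar A}{\sqrt{2\pi}} .$$

Optimizing over $\sigma$ yields

$$\mathbb E\operatorname{diam}\bar A\le2\sqrt{2\pi M(\Delta+\varepsilon)}.\tag{6}$$

The special case $X=G$, $\varepsilon=0$ shows that $\operatorname{diam}\bar B=0$ a.s. Applying this with $\rho\ge\operatorname{diam}S$ gives $\operatorname{diam}B=0$ a.s.

*Locations.* Let $t_X$ and $t_G$ be measurable exact minimizers of $g+\bar X$ and $g+\bar G$. Let $\varphi:T\to\mathbb R$ be 1-Lipschitz for $d$. The function

$$\psi(\sigma)=V_G(g)+\sigma\,\mathbb E\varphi(t_G)-V_G(g+\sigma\varphi),\qquad\sigma\in\mathbb R,$$

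is convex and nonnegative. Apply Lemma 2.2 to $G'=\nu\varphi$ with $\nu$ standard normal. This gives $\mathbb E\psi(\sigma\nu)\le\sigma^2M/2$. By Jensen's inequality on $\{\nu>0\}$, the left side is at least $\frac12\psi(\sigma\sqrt{2/\pi})$. Therefore $\psi(\sigma)\le\frac\pi2\sigma^2M$ for $\sigma>0$, and

$$\sigma\,\mathbb E\varphi(t_X)\ge V_X(g+\sigma\varphi)-V_X(g)\ge\sigma\,\mathbb E\varphi(t_G)-\frac\pi2\sigma^2M-2\Delta .$$

Optimizing again, we get $\mathbb E\varphi(t_G)-\mathbb E\varphi(t_X)\le2\sqrt{\pi M\Delta}$.

By Kantorovich–Rubinstein duality, $t_X$ and $t_G$ can be coupled so that

$$\mathbb E\,d(t_X,t_G)\le2\sqrt{\pi M\Delta}.\tag{7}$$

Extend this to a coupling of $X$ and $G$: given $X$, draw $t_G$ from its conditional law given $t_X$, and then draw $G$ from its conditional law given $t_G$. Almost surely,

$$\operatorname{diam}(\bar A\cup\bar B)\le\operatorname{diam}\bar A+d(t_X,t_G).$$

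Now (6), (7) and Lemma 2.1 finish the proof, because $2\sqrt{2\pi}+2\sqrt\pi<9$. □

It remains to estimate $\Delta$ for sums. We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2005). For the use of exchangeability and third moments in this method, compare Deng and Zhang (2020) and Chernozhukov, Chetverikov, Kato and Koike (2022).

**2.4 Lemma.** Let $\zeta^1,\dots,\zeta^n$ be independent copies of a centered square-integrable vector $\zeta\in\mathbb R^N$. Suppose that for all $s,t$,

$$|\zeta_s-\zeta_t|\le b,\qquad d_{st}^2:=\mathbb E(\zeta_s-\zeta_t)^2\le1,$$

where $b\ge1$. Let $\gamma$ be centered Gaussian with the covariance of $\zeta$. If $L\ge\max\{\log N,\log3n\}$ and $\kappa=(b^2L^4/n)^{1/3}\le1$, then for every $g\in\mathbb R^N$,

$$\Big|\mathbb E\max_s\Big(g_s+n^{-1/2}\sum_i\zeta^i_s\Big)-\mathbb E\max_s(g_s+\gamma_s)\Big|\le\frac{C\kappa}{\sqrt L}.$$

**Proof.** Subtracting the first coordinate, we may assume $\zeta_1=\gamma_1=0$. Put $\beta=L^{3/2}/\kappa$ and $q=\beta b/\sqrt n$, so that $q^2=\kappa/L\le1$. The function

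$$\Psi(w)=\beta^{-1}\log\sum_se^{\beta(g_s+w_s)}$$

differs from $\max_s(g_s+w_s)$ by at most $L/\beta$. Its gradient $p=p(w)$ is a probability vector. For an array $(m_{st})$ write

$$[m]_w=\frac\beta2\sum_{s,t}p_sp_t\,m_{st}.$$

For a vector $h$ let $h^{(2)}_{st}=(h_s-h_t)^2$. Then $D_h^2\Psi(w)=[h^{(2)}]_w$, where $D_h$ is the directional derivative. With $\langle h\rangle=\sum_sp_sh_s$,

$$\begin{aligned}D_h(p_sp_t)&=\beta p_sp_t\,(h_s+h_t-2\langle h\rangle),\\D_h^2(p_sp_t)&=\beta^2p_sp_t\,\{(h_s+h_t-2\langle h\rangle)^2-2\operatorname{Var}_ph\}.\end{aligned}\tag{8}$$

*One summand.* Fix $w$. For $m\ge0$, (8) shows that $J(\tau)=[m]_{w+\tau\zeta/\sqrt n}$ satisfies $|J'|\le2qJ$ and $|J''|\le4q^2J$. Hence $|J''|\le Cq^2J(0)$ on $[0,1]$. Taking $m=d^2$ and using $\mathbb E\zeta=0$, we obtain

$$\mathbb E[d^2]_{w+\zeta/\sqrt n}=(1+O(q^2))\,[d^2]_w.\tag{9}$$

Taking $m=\zeta^{(2)}$, we have $J(\tau)=(1-\tau)J(0)+\tau J(1)+O(q^2)J(0)$. Taylor's formula, whose remainder is $n^{-1}\int_0^1(1-\tau)J(\tau)\,d\tau$, then gives

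$$\mathbb E\Psi(w+\zeta/\sqrt n)-\Psi(w)=\frac1n\Big\{\Big(\frac13+O(q^2)\Big)[d^2]_w+\frac16\,\mathbb E[\zeta^{(2)}]_{w+\zeta/\sqrt n}\Big\}.\tag{10}$$

For the Gaussian summand let $I(\tau)=\mathbb E[d^2]_{w+\sqrt{\tau/n}\,\gamma}$. The heat equation, (8) and $d_{st}\le1$ yield $|I'|\le2q^2I$. Therefore

$$\mathbb E\Psi(w+\gamma/\sqrt n)-\Psi(w)=\frac1{2n}\int_0^1I(\tau)\,d\tau=\frac1n\Big(\frac12+O(q^2)\Big)[d^2]_w.\tag{11}$$

*Replacement.* Let $\gamma^i$ be independent copies of $\gamma$, independent of the $\zeta^i$. Put

$$W_k=n^{-1/2}\Big(\sum_{i\le k}\zeta^i+\sum_{i>k}\gamma^i\Big),\qquad U_k=W_k-n^{-1/2}\zeta^k,\qquad\alpha_k=\mathbb E[d^2]_{U_k}.$$

Since $W_k$ is symmetric in $\zeta^1,\dots,\zeta^k$,

$$\mathbb E[(\zeta^k)^{(2)}]_{W_k}=\mathbb E[\hat d_k^2]_{W_k},\qquad\text{where }\hat d_k^2=\frac1k\sum_{i\le k}(\zeta^i)^{(2)} .$$

Applying (9)–(11) at $w=U_k$, we find

$$\mathbb E\Psi(W_k)-\mathbb E\Psi(W_{k-1})=\frac1{6n}\mathbb E[\hat d_k^2-d^2]_{W_k}+O\Big(\frac{q^2\alpha_k}n\Big).\tag{12}$$

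For $k<n$, the Gaussian part of $U_k$ can be written as $\sqrt{1-k/n}\,\gamma$. Gaussian integration by parts gives

$$\sqrt{1-k/n}\;\alpha_k=\mathbb E\sum_s\gamma_sp_s(U_k)\le\mathbb E\max_s\gamma_s\le\sqrt{2L}.$$

Also $\alpha_n\le\beta/2\le\sqrt n/2$. Thus for all $k$,

$$\alpha_k\le2\sqrt{Ln/(n-k+1)}.\tag{13}$$

The variable $(\zeta_s-\zeta_t)^2$ lies in $[0,b^2]$ and has variance at most $b^2d_{st}^2$. By Bernstein's inequality, outside an event of probability at most $2N^2e^{-3L}\le1/n$,

$$|\hat d_{k,st}^2-d_{st}^2|\le C\big(b\,d_{st}\sqrt{L/k}+b^2L/k\big)\qquad\text{for all }s,t .$$

On the exceptional event the left side is at most $b^2$. We have $[1]_w=\beta/2$ and, by Cauchy–Schwarz, $[d]_w\le(\beta[d^2]_w)^{1/2}$. Together with (9), this gives

$$\big|\mathbb E[\hat d_k^2-d^2]_{W_k}\big|\le C\big(b\sqrt{L\beta\alpha_k/k}+\beta b^2L/k\big).$$

Sum (12) over $k$, using (13) and $\sum_{k\le n}1/k\le L$, and add the smoothing error. The difference to be estimated is at most

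$$C\Big(\frac L\beta+q^2\sqrt L+bL^{3/4}\sqrt{\frac\beta n}+\frac{\beta b^2L^2}n\Big).$$

The first three terms in parentheses each equal $\kappa/\sqrt L$, and the last equals $\kappa^2/\sqrt L$. □

## 3 Proofs of the main theorems

**3.1 Proof of Theorem 1.3.** We apply Theorem 2.3 with

$$u=\sqrt n\,Z,\qquad X(x)=n^{-1/2}\sum_{i=1}^nh_x(\xi_i),$$

and tolerance $\sqrt n\,\varepsilon$. By (iii), $F$ is continuous, so $u$ and $X$ are l.s.c. We obtain

$$\Gamma_n(a,\rho)\le\frac9\rho\sqrt{M(\Delta+\sqrt n\,\varepsilon)}.\tag{14}$$

Write $\bar h_t=(1-\lambda)h_x+\lambda h_y-h_a$ for $t=(x,y,\lambda)\in T$.

*Part (a).* Let $\kappa=(b^2L^4/n)^{1/3}$. Since $\Gamma_n\le1$, we may assume that $\kappa$ is below a suitable absolute constant. By (2) and (4),

$$|\bar h_t|\le7b\rho,\qquad\|\bar h_t\|_{L^2(\mu)}\le3\rho .$$

Cover $\{H(x,\cdot)\}$ by means of (V), and use grids for $\lambda$ and for the values of $F$. This shows that the class $\{\bar h_t\}$ and the class of its differences have entropy at most $Cv\log(3+c/r)$ at radius $r$, in every $L^2(Q)$. For $r\ge\rho n^{-3/2}$ this is at most $CL$.

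Put $\delta=\rho/n$. By (V), (iii) and Dudley's entropy bound, $G$ has a continuous version and

$$M\le C\rho\sqrt L,\qquad\mathbb E\sup_{d(s,t)\le\delta}|\bar G(s)-\bar G(t)|\le C\delta\sqrt L.\tag{15}$$

We need the corresponding bound for $\bar X$. Let $\mathcal D=\{\bar h_s-\bar h_t:d(s,t)\le\delta\}$, let $\mu_n$ be the empirical measure, and put

$$R=\mathbb E\sup_{h\in\mathcal D}\Big|n^{-1/2}\sum_i\sigma_ih(\xi_i)\Big|$$

with independent random signs $\sigma_i$. All suprema here are measurable, by (i) and the projection theorem.

Condition on the sample and take a net of $\mathcal D$ of radius $\delta/\sqrt n$ in $L^2(\mu_n)$. The maximal inequality for finitely many subgaussian variables gives

$$R\le\delta+C\Big(L\,\mathbb E\sup_{\mathcal D}\int h^2d\mu_n\Big)^{1/2}.$$

By symmetrization and the contraction principle, the last expectation is at most $\delta^2+Cb\rho R/\sqrt n$. Solving for $R$ and symmetrizing once more, we get

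$$\mathbb E\sup_{d(s,t)\le\delta}|\bar X(s)-\bar X(t)|\le2R\le C\Big(\delta\sqrt L+\frac{b\rho L}{\sqrt n}\Big)\le\frac{C\rho\kappa}{\sqrt L}.\tag{16}$$

Partition $T$ into $N$ nonempty cells, with $\log N\le CL$, so that the $j$-th cell lies within distance $\delta$ of a point $t_j\in T$. For a real l.s.c. $g$ let $g_j$ be its infimum over that cell. By (15) and (16), replacing $\min_T(g+\bar X)$ by $\min_j(g_j+\bar X(t_j))$ changes the expectation by at most $C\rho\kappa/\sqrt L$. The same is true for $\bar G$.

Now apply Lemma 2.4 to $\zeta_j=-\bar h_{t_j}(\xi)/(6\rho)$, with $3b$ and $CL$ in place of $b$ and $L$. It follows that

$$\Delta\le C\rho\kappa/\sqrt L .$$

Together with (14) and (15), this proves the first bound.

For (3), note that $b=4c/\rho$ satisfies (2). If $\rho\ge c/\sqrt n$, then $L\le Cv\log3n$. Otherwise (3) is trivial.

*Part (b).* Let $\mathcal E=\{e_{xy}\}$. Let $\mathbb G_n$ be the empirical process on $\mathcal E$ and $\mathbb G$ its tight Gaussian limit in $\ell^\infty(\mathcal E)$. Define

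$$w_n=\sup_\Phi|\mathbb E\Phi(\mathbb G_n)-\mathbb E\Phi(\mathbb G)|,$$

where $\Phi$ ranges over the 1-Lipschitz functions on $\ell^\infty(\mathcal E)$ for which $\Phi(\mathbb G_n)$ is measurable.

The Donsker property implies convergence in the bounded Lipschitz metric and $\sup_n\mathbb E^*\|\mathbb G_n\|^{3/2}<\infty$ (van der Vaart and Wellner (1996), Section 1.12 and Lemma 2.3.11). Truncating $\Phi-\Phi(0)$ therefore shows that $w_n\to0$.

The paths of $\mathbb G$ are bounded and $L^2(\mu)$-continuous. Hence $x\mapsto d(x,x_0)\mathbb G(e_{xx_0})$ is continuous for any fixed $x_0$, which shows that $G$ has a continuous version. By (4),

$$\bar X(t)=d(x,a)\,\mathbb G_n(e_{xa})+\lambda\,d(x,y)\,\mathbb G_n(e_{yx}),$$

and the two coefficients are at most $2\rho$ and $5\rho$. The same expression with $\mathbb G$ in place of $\mathbb G_n$ is a continuous version of $\bar G$.

Thus $\min_T(g+\bar X)$ and $\min_T(g+\bar G)$ are values of one $7\rho$-Lipschitz function at $\mathbb G_n$ and at $\mathbb G$. Consequently

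$$\Delta\le7\rho\,w_n,\qquad M\le7\rho\,\mathbb E\|\mathbb G\| ,$$

and (14) gives the assertion. □

**3.2 Proof of Theorem 1.4.** In any coupling, Markov's inequality gives

$$\mathbb P(\ell(A_n,B_n)>\eta)\le\mathbb E\,\ell(A_n,B_n)/\eta.\tag{17}$$

(a) Suppose that $\ell(A_n,B_n)\le\eta<1$ and that $A_n$ meets every $K_i$. Then $\operatorname{diam}(A_n\cup B_n)\le\eta\rho$, so the nonempty set $B_n$ is contained in every $K_i^\eta$. Use (17), take the infimum over couplings and pass to complements. The argument is symmetric in $A_n$ and $B_n$.

(b) Fix $\Phi$ and $\gamma>0$. There are $R,\eta_0>0$ such that $|\Phi(E)-\Phi(E')|\le\gamma$ for closed sets $E,E'$ in each of two cases:

- both sets miss the closed Euclidean ball of radius $R$ about the origin;
- both are nonempty and $E\cup E'$ has Euclidean diameter at most $\eta_0$.

Otherwise compactness of $\mathcal C^m$ would produce two sequences with a common limit whose $\Phi$-values stay more than $\gamma$ apart.

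Put $\rho_n=c_2(Rr_n)^\theta$, and choose $\eta\in(0,1)$ with $(\eta c_2/c_1)^{1/\theta}R\le\eta_0$. Let $\ell$ be formed with $(a_n,\rho_n)$. If $\ell(A_n,B_n)\le\eta$, the two rescaled sets fall under one of the two cases. By (17),

$$\Big|\int\Phi\,dP_n-\int\Phi\,dQ_n\Big|\le\gamma+2\|\Phi\|_\infty\,\Gamma_n(a_n,\rho_n)/\eta .$$

The last term tends to zero. Under (D) this is Theorem 1.3(b). Under (V) it follows from Theorem 1.3(a) with $b=\max\{1,4c/\rho_n\}$, because $n\rho_n^2/\log^4n\to\infty$. Since $\gamma$ was arbitrary, the proof is complete. □

**3.3 Proof of Theorem 1.5.** If $B_n$ meets $D$ and $\ell(A_n,B_n)\le\eta$, then $A_n\subseteq D^\eta$. By (17),

$$\mathbb P(A_n\subseteq D^\eta)\ge\mathbb P(B_n\cap D\ne\emptyset)-\Gamma_n(a,\rho)/\eta .$$

Interchanging the two sets gives the converse. □
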